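# One-shot parallel least squares regression has logarithmic speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line least squares regression on $M$ processors that draw $n$ samples each and send a single message to a server, using $B$ bits in total. Under the moment conditions of Bach and Moulines, and in the worst case over the dimension, we show that the minimax expected excess risk is
$$\frac1{Mn}+\frac1{\sqrt B+n\ln(1+\min(M,B/n))}$$
up to absolute constants, for all $n$, $M$ and $B$. Thus, until $B$ is large enough to forward the samples themselves, $M$ processors improve on one by at most a factor of order $\ln M$. The lower bound allows arbitrary messages and arbitrary aggregation rules. The logarithmic speedup is attained by averaging a signed combination of stochastic gradient iterates. Consequently, the near-linear speedup of unbiased multilevel estimators depends on their unequal running times.

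## 1 Introduction

Averaging independent runs is the simplest way to parallelize a Monte Carlo method or a learning algorithm (Zinkevich et al. 2010, Zhang, Duchi and Wainwright 2013). It divides the variance by the number of runs, but leaves the bias unchanged. Randomized multilevel methods remove the bias by randomizing the running time (Rhee and Glynn 2015). Wang, Blanchet and Glynn (2024) study the effect of this randomization on the parallel completion time.

This paper determines how much one round of communication can achieve for least squares regression. Let $(x,y)$ be a square-integrable random pair in $\mathbb R^d\times\mathbb R$. Set $L(\theta):=\frac12E((y-x^T\theta)^2)$ and $H:=E(xx^T)$, and let $\theta^*$ minimize $L$. Given independent copies $(x_t,y_t)$ of $(x,y)$, stochastic gradient descent (SGD) starts at $\theta_0=0$ and iterates
$$\theta_{t+1}=\theta_t-\gamma(x_t^T\theta_t-y_t)x_t.\tag{1.1}$$

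Bach and Moulines (2013) prove that the average of $n$ iterates has expected excess risk $O(1/n)$, however small the least eigenvalue $\lambda_{\min}$ of $H$ is. Jain et al. (2018) show that averaging $M$ runs gives $O(1/(Mn))$ once each run is somewhat longer than the condition number. Kahalé (2024) removes this requirement. He constructs an unbiased estimator of $\theta^*$ that uses $O(n)$ samples in expectation. The average of $M$ copies has expected excess risk $O(1/(Mn))$, up to a factor poly-logarithmic in $1/\lambda_{\min}$.

That estimator occasionally runs for a very long time. We ask whether some other method achieves a similar speedup when every processor must stop after $n$ samples.

### 1.1 Contributions

Our main result, Theorem 2.1, gives the minimax risk of one-shot protocols up to absolute constants, for all values of the three resources. Its proof has three parts.

First, we bound the risk of every protocol from below. If $n\ln(1+M)$ is less than a small multiple of $d$, and the total communication is less than a small multiple of $d^2$ bits, then $\theta^*$ cannot be estimated to a fixed small accuracy. This holds although the condition number is $O(d)$ and $Mn$ may be far larger than $d$. We are not aware of an earlier lower bound that excludes a polynomial speedup in $M$, for identically distributed regression data, while allowing communication quadratic in the dimension.

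Second, a speedup of order $\ln M$ is possible. It suffices to replace the time-average of SGD by a combination with alternating signs. The bias then decreases with $M$, and the cost remains $O(d)$ operations per sample.

Third, forwarding compressed samples gives risk $O(1/\sqrt B+1/(Mn))$ in any dimension. The better of these two protocols is always optimal.

### 1.2 Other related work

The closest lower bound is that of Arjevani and Shamir (2015). They prove that one round with $o(d^2)$ bits does not improve on a local solution for certain similar quadratic functions. Their functions are chosen adversarially and are not generated by independent sampling. Vempala, Wang and Woodruff (2020) also consider arbitrary partitions of the data.

For independent samples, Zhang, Duchi, Jordan and Wainwright (2013) and Braverman et al. (2016) show that about $Md$ bits are needed to average out the noise. Dagan and Shamir (2018) obtain quadratic bounds for detecting a correlated pair of coordinates. Salehkaleybar, Sharifnassab and Golestani (2021) treat one-shot learning of general convex losses in fixed dimension.

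Shamir, Srebro and Zhang (2014), Dereziński and Mahoney (2019) and Dobriban and Sheng (2021) analyse particular averaging rules. Woodworth (2021, Section 4.2.2) shows that one-shot averaging parallelizes perfectly on quadratics with uniformly bounded gradient noise. The noise in (1.1) does not satisfy that hypothesis.

Several of our tools are classical. Chebyshev combinations of iterates go back to Golub and Varga (1961), and Scieur, Bach and d'Aspremont (2017) study the extrapolation of noisy iterates. Nearly indistinguishable Poisson mixtures, and the resulting logarithmic gain in sample size, appear in the estimation of unseen species (Valiant and Valiant 2011, Orlitsky, Suresh and Wu 2016, Wu and Yang 2019). Our treatment of messages builds on the Fisher information method of Barnes, Han and Özgür (2020). Random projections are used for regression by Maillard and Munos (2009), and for interactive distributed learning by Acharya et al. (2019). The new ingredient is a regression problem whose solution is a sum of hidden vectors, sampled at rates that no single processor can identify.

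Section 2 describes the model and states the main theorem. Sections 3 and 4 establish the upper and lower bounds, and Section 5 concludes. The appendix contains the proofs not given in the text.

## 2 Notation and Background

The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. We write $\|v\|_H^2:=v^THv$ and $\mathrm{Var}_H(\psi):=E\|\psi-E\psi\|_H^2$, and use $\preccurlyeq$ for the semi-definite order. Recall that $L(\theta)-L(\theta^*)=\frac12\|\theta-\theta^*\|_H^2$. Hence the average $\bar\psi_M$ of $M$ independent copies of $\psi$ satisfies
$$2\big(EL(\bar\psi_M)-L(\theta^*)\big)=\|E\psi-\theta^*\|_H^2+\frac{\mathrm{Var}_H(\psi)}M.\tag{2.1}$$

### 2.1 Main Assumption

Let $\mathcal P_d$ be the set of distributions of $(x,y)$ on $\mathbb R^d\times\mathbb R$ that satisfy the following.

**Assumption 1.** The matrix $H$ is positive-definite, $\|\theta^*\|\le1$, and
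$$E(\|x\|^2xx^T)\preccurlyeq H,\qquad E\big((y-x^T\theta^*)^2xx^T\big)\preccurlyeq H/d.$$

These are the conditions of Bach and Moulines (2013) and Kahalé (2024), in normalized form. If the right-hand sides are $R^2H$ and $\sigma^2H$, and $\|\theta^*\|\le D$, divide $x$ by $R$ and $y$ by $\max(RD,\sigma\sqrt d)$. Our upper bounds then hold after multiplication by $\max(R^2D^2,\sigma^2d)$.

Taking traces gives $(\mathrm{tr}H)^2\le E\|x\|^4\le\mathrm{tr}H$. Thus $\mathrm{tr}H\le1$, $E\|x\|^4\le1$ and, for every $\theta$,
$$E\big(\|x\|^2(x^T\theta-y)^2\big)\le2\|\theta-\theta^*\|_H^2+2/d.\tag{2.2}$$

### 2.2 Time-average estimators

For integers $s\ge0$ and $q\ge1$, set $\bar\theta_{s,q}:=q^{-1}\sum_{t=s}^{s+q-1}\theta_t$.

**Lemma 2.1** (Kahalé 2024, Lemma 2.1 and Appendix B). *Under Assumption 1, for $0<\gamma\le1$,*
$$E\theta_t-\theta^*=-(I-\gamma H)^t\theta^*,\qquad E\|\theta_t-\theta^*\|^2\le4,$$
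$$\|E\bar\theta_{s,q}-\theta^*\|_H^2\le\frac1{\gamma q},\qquad\mathrm{Var}_H(\bar\theta_{s,q})\le\frac{16}{\gamma q}.$$

### 2.3 One-shot protocols

In an *$(n,M,B)$-protocol*, each of $M$ processors draws its own $n$ independent copies of $(x,y)$. Processor $i$ sends a string $\Pi_i$ of $B_i$ bits, where the $B_i\ge0$ are fixed and $\sum_iB_i\le B$. A server computes $\hat\theta\in\mathbb R^d$ from $\Pi:=(\Pi_1,\dots,\Pi_M)$. All parties share a random seed independent of the data, and their computations are unrestricted. Define
$$\mathcal R(n,M,B):=\sup_{d\ge1}\ \inf_{\text{protocols}}\ \sup_{\mathcal P_d}\ \big(EL(\hat\theta)-L(\theta^*)\big),\qquad\ell:=\ln\Big(1+\min\Big(M,\frac Bn\Big)\Big).$$

**Theorem 2.1.** *For all positive integers $n$, $M$ and $B$,*
$$c\left(\frac1{Mn}+\frac1{\sqrt B+n\ell}\right)\le\mathcal R(n,M,B)\le C\left(\frac1{Mn}+\frac1{\sqrt B+n\ell}\right).$$

The second term of the lower bound already occurs in a dimension of order $\sqrt B+n\ell$.

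## 3 Optimal one-shot estimators

Section 3.1 constructs an estimator that trades variance for bias. Section 3.2 converts it into a protocol, and gives a second protocol for large $B$.

### 3.1 The extrapolated time-average estimator

Fix an integer $k\in[1,n]$, and let $\gamma=1$ and $q=\lfloor n/k\rfloor$. Set
$$\psi:=\sum_{j=0}^{k-1}c_j\,\bar\theta_{jq,q},\qquad c_j:=\frac{(-1)^{k-1-j}\,4^j}{2k-1}\binom{k-1+j}{2j}.$$
For instance, $\psi=(4\bar\theta_{q,q}-\bar\theta_{0,q})/3$ when $k=2$. The estimator is computed in one pass over at most $n$ samples.

**Theorem 3.1.** *Under Assumption 1,*
$$\|E\psi-\theta^*\|_H^2\le\frac2{nk},\qquad\mathrm{Var}_H(\psi)\le\frac{32\cdot36^{k-1}}{nk},\qquad E\|\psi\|^2\le9\cdot36^{k-1}.$$
*Consequently, $EL(\bar\psi_M)-L(\theta^*)\le17/(nk)$ whenever $M\ge36^{k-1}$.*

*Proof.* Let $P(t):=\sum_jc_jt^j$. Then $(2k-1)P(s^2)$ is the Chebyshev polynomial of the second kind of degree $2k-2$, that is,
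$$P(\cos^2\varphi)=\frac{\sin((2k-1)\varphi)}{(2k-1)\sin\varphi}.$$
Hence $P(1)=1$, and $(1-t)P(t)^2\le(2k-1)^{-2}$ on $[0,1]$. The three-term recursion for these polynomials gives
$$\sum_j|c_j|\le\frac{(1+\sqrt2)^{2k-2}}{2k-1}\le\frac{6^{k-1}}{2k-1}.$$

Let $\lambda\in(0,1]$ be an eigenvalue of $H$. Set $t=(1-\lambda)^q$ and $\alpha=(1-t)/(q\lambda)\le1$. By Lemma 2.1, the component of $E\psi-\theta^*$ in the eigenspace of $\lambda$ is $-\alpha P(t)$ times that of $\theta^*$. Moreover,
$$\lambda\alpha^2P(t)^2\le\frac{(1-t)P(t)^2}q\le\frac1{q(2k-1)^2}\le\frac2{nk},$$
where the last step uses $q\ge n/(2k)$. This bounds the bias. The next two bounds follow from Lemma 2.1 and the triangle inequality in $L^2$. The last claim follows from (2.1). ∎

### 3.2 Messages of finite length

We use a standard sign quantizer. Given a vector $v$ and an integer $m\ge1$, let $\rho:=\lfloor\|v\|\rfloor+1$. For $1\le l\le m$, draw a standard Gaussian vector $\xi_l$ and a standard Gaussian scalar $\zeta_l$ from the shared seed. Set
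$$\epsilon_l:=\mathrm{sign}\big(\xi_l^Tv+\zeta_l\sqrt{\rho^2-\|v\|^2}\big),\qquad\hat v:=\sqrt{\frac\pi2}\,\frac\rho m\sum_{l=1}^m\epsilon_l\xi_l.$$
Since $E(\epsilon_l\xi_l)=\sqrt{2/\pi}\,v/\rho$ and $\rho^2\le2(1+\|v\|^2)$,
$$E\hat v=v,\qquad\mathrm{Cov}(\hat v)\preccurlyeq\frac{\pi(1+\|v\|^2)}mI.\tag{3.1}$$

Sending $\rho$ and the signs takes $2m$ bits, unless $\rho\ge2^m$. In that case the processor reports an overflow, and the server outputs $0$, whose excess risk is at most $1/2$. For a random $v$, an overflow has probability at most $2(1+E\|v\|^2)4^{-m}$. We may therefore analyse a protocol as if $\hat v$ were always received, and add the overflow probabilities to its risk.

Quantizing independent copies of $\psi$ yields the first result below. Quantizing the samples, and running SGD at the server, yields the second.

**Proposition 3.1.** *For every $d$, some $(n,M,B)$-protocol has expected excess risk at most $C/(n\min(n,\ell))$ on $\mathcal P_d$.*

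**Proposition 3.2.** *For every $d$, some $(n,M,B)$-protocol has expected excess risk at most $C/\min(Mn,\sqrt B)$ on $\mathcal P_d$.*

## 4 Lower bounds

In our hard problems, $x$ is a noisy copy of one of $K$ hidden vectors, and $\theta^*$ is roughly proportional to their unweighted sum. The vectors are sampled at unknown, unequal rates. A processor would need these rates to weight its observations correctly, but it sees only its own counts.

Section 4.1 constructs a function of the rate that has mean $1$ but is almost unpredictable from any positive count. Section 4.2 embeds it in a regression problem. Section 4.3 shows that short messages cannot recover the corresponding combination of the hidden vectors.

### 4.1 A hidden function of a Poisson rate

Fix a smooth, even, $2\pi$-periodic function $\omega$ that has mean zero and equals $1$ on $[-1,1]$. Write $\omega(\xi)=\sum_{j\ge1}b_j\cos(j\xi)$. Then $\sum_jb_j=1$ and $|b_j|\le Cj^{-5}$.

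Let $J$ be a positive random integer with $\Pr(J=j)=p_j:=90/(\pi j)^4$, and set $u:=b_J/p_J$. There is an absolute constant $C_1\ge1$ such that
$$Eu=1,\qquad|u|\le C_1/J,\qquad E(J^2)\le2.\tag{4.1}$$
Let $\tau\ge1$. Given $J$, let $N$ be Poisson with mean $J^2/\tau$. Set $\bar u(\nu):=E(u\mid N=\nu)$.

**Lemma 4.1.** *We have $\nu E(u^2\mid N=\nu)\le C$ for all $\nu\ge0$, and $E(N\bar u(N)^2)\le Ce^{-\tau/24}$.*

This lemma alone settles plain averaging, with no limit on communication. The next result shows that the rate in Theorem 3.1 cannot be improved when $\ln M\le n$.

**Proposition 4.1.** *Let $\psi$ be any estimator that uses at most $n$ samples, and let $M\ge1$. For some distribution in $\mathcal P_1$ with $y=x\theta^*$,*
$$EL(\bar\psi_M)-L(\theta^*)\ge\frac c{n\ln(1+M)}.$$

### 4.2 Construction of the hard distributions

Let $1\le K\le d/2$. Let $(J_a,u_a)$, $1\le a\le K$, be independent copies of $(J,u)$, collected in vectors $\mathbf J$ and $\mathbf u$. Independently, let $G$ be uniformly distributed among the $K\times d$ matrices with $GG^T=dI$, and denote its rows by $g_a^T$. Set $\lambda_a:=J_a^2/\sum_bJ_b^2$.

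Given $(\mathbf J,G)$, draw an index $a$ with probability $\lambda_a$ and an independent standard Gaussian vector $z$. Set
$$x=\frac{g_a+z}{\sqrt{6d}},\qquad y=\frac1{\sqrt{6d}}.\tag{4.2}$$

**Lemma 4.2.** *For every $(\mathbf J,G)$, the distribution (4.2) belongs to $\mathcal P_d$, and $I/(6d)\preccurlyeq H$. If $d\ge4C_1K$, then $E(\mathbf u^TG\theta^*)\ge K/2$.*

*Proof.* We have $6dH=I+\sum_a\lambda_ag_ag_a^T$ and $6dE(yx)=\sum_a\lambda_ag_a$. As the $g_a$ are orthogonal with squared norm $d$,
$$\theta^*=\sum_a\frac{\lambda_a}{1+d\lambda_a}g_a,\qquad1-g_a^T\theta^*=\frac1{1+d\lambda_a},\qquad\|\theta^*\|^2\le\frac Kd.$$
Given $a$, the vector $x$ is Gaussian, with $E(\|x\|^2\mid a)=1/3$ and $E((y-x^T\theta^*)^2\mid a)\le1/(3d)$. Any two Gaussian variables $X$ and $X'$, centered or not, satisfy $E(X^2X'^2)\le3E(X^2)E(X'^2)$. Apply this given $a$, with $X'=v^Tx$ and with $X$ equal to a coordinate of $x$ or to the residual. Averaging over $a$ gives Assumption 1.

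Finally, $1/(1+d\lambda_a)\le\sum_bJ_b^2/d$. By (4.1), it follows that $E(\mathbf u^TG\theta^*)\ge K-2C_1K^2/d$. ∎

### 4.3 The information in the messages

Consider the following *Poisson model*. Given $\mathbf J$, let $N_{ia}$ be independent Poisson variables with means $J_a^2/\tau$. For each $a$, processor $i$ receives $N_{ia}$ observations $g_a+z$ with independent standard Gaussian noises, and is told their index $a$. Write $N_i:=(N_{ia})_a$ and $\mathbf N:=(N_i)_i$.

**Lemma 4.3.** *In the Poisson model, let $\Pi_i$ be any $B_i$-bit function of the data of processor $i$, where $\sum_iB_i\le B$. For any function $f$ of $\Pi$ with values in the unit ball of $\mathbb R^d$,*
$$\big(E(\mathbf u^TGf(\Pi))\big)^2\le C\big(B+Ke^{-\tau/24}\min(B,Md)\big).$$

*Proof.* Let $Z_{ia}$ be the sum of the noises in the $N_{ia}$ observations, divided by $\sqrt{N_{ia}}$, with $Z_{ia}=0$ if $N_{ia}=0$. Let $Q$ be the orthogonal projection onto the kernel of $G$.

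We first integrate by parts. For a value $s$ of $\Pi$, the function $h_s(G):=\Pr(\Pi=s\mid G,\mathbf N)$ is a Gaussian convolution. It is therefore smooth on $\mathbb R^{K\times d}$, with
$$\nabla_{g_a}h_s=E\Big(\mathbf 1\{\Pi=s\}\sum_i\sqrt{N_{ia}}Z_{ia}\Bigm|G,\mathbf N\Big).$$
Given $\mathbf J$, $\mathbf N$ and the other rows, $g_a$ is uniform on a sphere of dimension $d-K$ and radius $\sqrt d$. On this sphere, the function $g_a^Tv$ has gradient $Qv$ and Laplacian $-(1-K/d)g_a^Tv$. By Green's formula, for every fixed $v$,
$$(1-K/d)\,E(h_s\,g_a^Tv\mid\mathbf J,\mathbf N)=E\big((\nabla_{g_a}h_s)^TQv\mid\mathbf J,\mathbf N\big).$$
Take $v=f(s)$, multiply by $u_a$, and sum over $s$ and $a$. This gives
$$(1-K/d)\,E(\mathbf u^TGf(\Pi))=E\Big(\sum_{i,a}u_a\sqrt{N_{ia}}\,Z_{ia}^TQf(\Pi)\Big).\tag{4.3}$$

Next, we separate the processors. Given $(\mathbf J,G,\mathbf N)$, the pairs $((Z_{ia})_a,\Pi_i)$ are independent across $i$, and the law of the $i$-th pair depends only on $(G,N_i)$. Set
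$$\mu_{ia}:=E(Z_{ia}\mid G,N_i,\Pi_i),\qquad Y_i:=\sum_au_a\sqrt{N_{ia}}\,\mu_{ia}.$$
Conditioning on $(\mathbf J,G,\mathbf N,\Pi)$ replaces $Z_{ia}$ by $\mu_{ia}$ in (4.3). The $Y_i$ are independent and centered given $(\mathbf J,G,\mathbf N)$. Since $\|Qf\|\le1$ and $K\le d/2$,
$$\big(E(\mathbf u^TGf(\Pi))\big)^2\le4E\Big\|\sum_iY_i\Big\|^2=4\sum_iE\|Y_i\|^2.\tag{4.4}$$

We now use the length of the messages. Let $Z$ be a standard Gaussian vector with conditional mean $\mu$ on an event of probability $p$. Jensen's inequality gives $pe^{\|\mu\|^2}\le Ee^{\mu^TZ}=e^{\|\mu\|^2/2}$, so $\|\mu\|^2\le2\ln(1/p)$. The entropy of $\Pi_i$ given $(G,N_i)$ is at most $B_i\ln2$. Hence
$$E\Big(\sum_a\|\mu_{ia}\|^2\Bigm|G,N_i\Big)\le2B_i.\tag{4.5}$$

Finally, we use the fact that a processor learns about $\mathbf J$ only through its own counts. Given $(G,N_i,\Pi_i)$, the $u_a$ are independent, and $u_a$ has the law of $u$ given $N=N_{ia}$. By the first part of Lemma 4.1,
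$$E(\|Y_i\|^2\mid G,N_i,\Pi_i)\le C\sum_a\|\mu_{ia}\|^2+\Big\|\sum_a\bar u(N_{ia})\sqrt{N_{ia}}\,\mu_{ia}\Big\|^2.$$
Set $\eta_i:=\sum_aN_{ia}\bar u(N_{ia})^2$. Given $(G,N_i)$, the last term has expectation at most $2B_i\eta_i$, by the Cauchy–Schwarz inequality and (4.5). This expectation is also at most $d\eta_i$, by Jensen's inequality and the independence of the $Z_{ia}$. The second part of Lemma 4.1 gives $E\eta_i\le CKe^{-\tau/24}$. Therefore
$$E\|Y_i\|^2\le CB_i+CKe^{-\tau/24}\min(B_i,d).$$
Summing over $i$ and using (4.4) completes the proof. ∎

**Theorem 4.1.** *There are absolute constants $C_0,c_0>0$ with the following property. If $d\ge C_0(\sqrt B+n\ell)$, then for every $(n,M,B)$-protocol there is a distribution in $\mathcal P_d$ with $I/(6d)\preccurlyeq H$ such that*
$$E\|\hat\theta-\theta^*\|^2\ge c_0,\qquad EL(\hat\theta)-L(\theta^*)\ge\frac{c_0}{12d}.$$

*Proof.* Let $K=\lfloor d/(4C_1)\rfloor$, so that $d\le8C_1K$ for large $C_0$. Draw the distribution at random as in Section 4.2. Let $f$ be the projection of $\hat\theta$ onto the unit ball, so that $\|f-\theta^*\|\le\|\hat\theta-\theta^*\|$.

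We have $\|G^T\mathbf u\|\le C_1\sqrt{Kd}\le C_2K$ for an absolute constant $C_2$. By Lemma 4.2,
$$E(\mathbf u^TGf)\le K/4\quad\Longrightarrow\quad E\|f-\theta^*\|\ge\frac1{4C_2}.\tag{4.6}$$

Assume first that $B<n$. Then $n\ell\ge B\ln2$, so $B\le2d/C_0$. Given the seed, $f$ takes at most $2^B$ values. Given $\mathbf J$, the vector $G^T\mathbf u$ is uniform on a sphere of radius $\sqrt d\|\mathbf u\|$, hence sub-Gaussian with variance proxy $\|\mathbf u\|^2\le C_1^2K$. The maximal inequality gives $E(\mathbf u^TGf)\le C_1\sqrt{2KB}$. This is at most $K/4$ for large $C_0$, so (4.6) applies.

Assume now that $B\ge n$, so that $\ell\ge\ln2$. Set $\tau=A\ell$, where $A\ge48$ is a constant. Run the protocol in the Poisson model as follows. Each processor shuffles its observations, scales them as in (4.2), and uses the first $n$. If it has fewer than $n$ observations, it sends a fixed string.

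Since $n\le d$, we have $\min(B,Md)\le de^\ell$. Applying Lemma 4.3 for each value of the auxiliary randomness gives
$$\big(E(\mathbf u^TGf)\big)^2\le C\big(d^2/C_0^2+Kd\,2^{1-A/24}\big)\le K^2/16,$$
if $A$ and then $C_0$ are large enough. Thus the conclusion of (4.6) holds in the Poisson model.

It remains to return to a fixed sample size. Given $\mathbf J$, each processor has a Poisson number of observations, with mean at least
$$\frac K\tau\ge\frac{C_0}{8C_1A}\Big(n+\frac{\sqrt B}{\ln(1+B)}\Big)\ge2n.$$
At most $B$ processors have $B_i\ge1$. By the Chernoff bound, the probability that one of them has fewer than $n$ observations is at most $Be^{-K/(8\tau)}$. For large $C_0$, this is at most $1/(16C_2)$, uniformly in $B$.

Given $(\mathbf J,G)$ and their number, the shuffled and scaled observations are independent draws from (4.2). Hence the two runs can be coupled so that their outputs agree outside this event. As $\|f-\theta^*\|\le2$, the original protocol satisfies $E\|f-\theta^*\|\ge1/(8C_2)$.

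In both cases, some value of $(\mathbf J,G)$ satisfies the first claim with $c_0=(8C_2)^{-2}$. The second claim follows from $I/(6d)\preccurlyeq H$. ∎

### 4.4 Discussion

Consider the distributions in $\mathcal P_d$ with $\lambda_{\min}\ge1/(6d)$. If $n\ge Cd\ln(1+M)$, Lemma 2.1 and (2.1) show that averaging $M$ tail-averaged SGD runs has risk $O(1/(Mn))$, as in Jain et al. (2018). If $n\le cd/\ln(1+M)$ and $B\le cd^2$, Theorem 4.1 shows that every protocol has risk at least $c/d$. Thus, up to logarithmic factors, local runs as long as the condition number are necessary unless the communication is quadratic.

The same class separates a deadline from a bound on the expected sample size. Let $M=\lceil\sqrt n\rceil$ and $B=2Mn$, and let $d$ be a large multiple of $n\ln n$. Theorem 3.2 of Kahalé (2024), with $\gamma=q=1$, $\alpha=1/2$ and $\delta=2$, gives an unbiased estimator with at most $9n$ expected samples and $\mathrm{Var}_H=O(\ln^3n/n)$. Its expected squared norm is then $O(\ln^4n)$. By (3.1) with $m=n$, averaging $M$ quantized copies uses $B$ bits and has risk $O(n^{-3/2}\ln^4n)$. With a hard limit of $9n$ samples per processor, every $B$-bit protocol has risk at least $c/(n\ln n)$.

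## 5 Conclusion

We have determined the minimax risk of one-shot least squares regression as a function of the local sample size, the number of processors and the communication. The $Mn$ samples are worth about $\min(Mn,\,n\ell+\sqrt B)$ samples on a single machine. For large $M$, a linear speedup therefore requires on the order of $(Mn)^2$ bits in the worst case.

The distributions in Theorem 4.1 are misspecified, as Assumption 1 allows. For noiseless problems, we have proved the logarithmic limit only for plain averaging. Extending it to all protocols in that case, and treating several rounds of communication, are not addressed here.

## A Proof of Proposition 3.1

Suppose first that $B\ge2n$. Let $k$ be the largest integer in $[1,n]$ with $72^{k-1}\le\min(M,B/(2n))$. Then $k\ge c\min(n,\ell)$.

Let $36^{k-1}$ processors compute $\psi$ and quantize it independently, with $m=nk$. This takes $2nk\,36^{k-1}\le B$ bits. The server averages the decoded vectors.

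By (3.1), Theorem 3.1 and $\mathrm{tr}H\le1$, quantization adds at most $C/m$ to the risk $17/m$. The probability of an overflow is at most $C\,36^{2k}4^{-m}$, which is at most $C/m$ because $k\le\sqrt m$. Hence the risk is at most $C/(nk)$.

If $2\le B<2n$, apply the above with $n$ replaced by $\lfloor B/2\rfloor$. If $B=1$, output $0$. In both cases the risk is at most $C/B\le C/(n\ell)$. ∎

## B Proof of Proposition 3.2

We may assume that $B\ge4$. Let $m=\min(Mn,\lfloor\sqrt B/2\rfloor)$ and $p=\min(d,m)$. If $d\le m$, set $S=I$. Otherwise, let $S$ be a shared $m\times d$ matrix with independent $N(0,1/m)$ entries.

For each of $m$ samples, the processor that holds it quantizes the two vectors
$$U:=\frac{Sx}{\|x\|}\in\mathbb R^p,\qquad V:=\|x\|\binom{Sx}{-y}\in\mathbb R^{p+1}$$
independently, with parameter $m$. Here $U=0$ if $x=0$. This takes $4m^2\le B$ bits. By (2.2), $E\|V\|^2\le5$. Thus the probability of an overflow is at most $Cm4^{-m}\le C/m$.

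For $w\in\mathbb R^p$, set $r:=x^TS^Tw-y$ and $\hat D(w):=\hat U\hat V^T\binom w1$. Given $S$ and the sample, $\hat D(w)$ has mean $D(w):=rSx$. Under the same conditioning, (3.1) and $p\le m$ give
$$E\|\hat D(w)-D(w)\|^2\le\frac Cm(1+\|U\|^2)\Big(p\|x\|^2r^2+(1+\|V\|^2)(1+\|w\|^2)\Big).\tag{B.1}$$

The server starts at $w_0=0$ and takes the steps $w_{t+1}=w_t-\gamma\hat D_t(w_t)$, where $\gamma\le1/2$ is a small absolute constant. If $d>m$, it also projects each iterate onto the ball of radius $2$. It outputs $S^T\bar w$, where $\bar w:=m^{-1}\sum_{t<m}w_t$.

### B.1 The case $d\le m$

Let $\theta_t$ follow (1.1) with the same step-size and samples. Set $\Delta_t:=w_t-\theta_t$ and $a_t:=E\|\theta_t-\theta^*\|_H^2$. By (2.2),
$$E\|\theta_{t+1}-\theta^*\|^2\le E\|\theta_t-\theta^*\|^2-\gamma a_t+2\gamma^2/d,$$
so that $\gamma\sum_{t<m}a_t\le1+m/d$.

Next, $\Delta_{t+1}=(I-\gamma x_tx_t^T)\Delta_t-\gamma e_t$, where $e_t:=\hat D_t(w_t)-D_t(w_t)$ is centered given the past and the current sample. By (B.1), (2.2) and Lemma 2.1,
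$$E\|e_t\|^2\le CE\|\Delta_t\|_H^2+\frac Cm\big(1+da_t+E\|\Delta_t\|^2\big),$$
with $C$ independent of $\gamma$. For small $\gamma$, Assumption 1 now gives
$$E\|\Delta_{t+1}\|^2+\gamma E\|\Delta_t\|_H^2\le\Big(1+\frac Cm\Big)E\|\Delta_t\|^2+\frac{C\gamma^2}m(1+da_t).$$
The last terms sum to at most $C$ over $t<m$. Hence $E\|\Delta_t\|^2\le C$ for $t\le m$, and summing the inequality gives $\sum_{t<m}E\|\Delta_t\|_H^2\le C$.

By convexity, $E\|\bar w-\bar\theta_{0,m}\|_H^2\le C/m$. Lemma 2.1 gives $E\|\bar\theta_{0,m}-\theta^*\|_H^2\le C/m$, which settles this case.

### B.2 The case $d>m$

Let $F(w):=\frac12\|S^Tw-\theta^*\|_H^2$, so that $E(\hat D(w)\mid S)=\nabla F(w)$. For $\|w\|\le2$, we have $\|x\|^2r^2\le5\|V\|^2$. Also, $1+\|U\|^2\le3+(\|U\|^2-1)^2$. By (B.1), the second moment of $\hat D(w)$, given $S$ and the sample, is therefore at most $C\|x\|^2r^2+CW$, where
$$W:=\Big((\|U\|^2-1)^2+\frac{1+\|U\|^2}m\Big)\|V\|^2+\frac{1+\|U\|^2}m.$$
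Given $(x,y)$ with $x\ne0$, the variable $m\|U\|^2$ is chi-squared with $m$ degrees of freedom. Since $\|V\|^2=\|x\|^4\|U\|^2+\|x\|^2y^2$, it follows that $EW\le C/m$. With (2.2) and $d>m$, we obtain
$$E\|\hat D_t(w_t)\|^2\le CEF(w_t)+C/m.$$

Let $w^*:=S\theta^*\,\mathbf 1\{\|S\theta^*\|\le2\}$. The vector $S^TS\theta^*$ has mean $\theta^*$ and covariance at most $2I/m$. Chebyshev's inequality gives $\Pr(\|S\theta^*\|>2)\le1/m$. Hence $EF(w^*)\le C/m$.

Since $F$ is convex and the projection is non-expansive,
$$2\gamma E\big(F(w_t)-F(w^*)\big)\le E\|w_t-w^*\|^2-E\|w_{t+1}-w^*\|^2+\gamma^2E\|\hat D_t(w_t)\|^2.$$
For small $\gamma$, summing gives $\sum_{t<m}EF(w_t)\le C$. Thus $EF(\bar w)\le C/m$. ∎

## C Proof of Lemma 4.1

Fix $\nu\ge1$, and let $\pi_j:=\Pr(J=j\mid N=\nu)$, which is proportional to $j^{2\nu-4}e^{-j^2/\tau}$. If $j^2\le\nu/3$, then
$$\pi_j/\pi_{2j}=16\cdot4^{-\nu}e^{3j^2/\tau}\le16(e/4)^\nu.$$
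Hence $E(J^{-2}\mid N=\nu)\le3/\nu+16(e/4)^\nu\le C/\nu$. Together with (4.1), this proves the first claim.

For the second claim, let $h(s):=e^{-s^2/\tau}(s^2/\tau)^\nu/\nu!$ and $\hat h(\xi):=(2\pi)^{-1}\int h(s)e^{is\xi}\,ds$. As $h$ is even, $h(s)=\int\hat h(\xi)\cos(s\xi)\,d\xi$. In particular, $\int\hat h=h(0)=0$. Therefore
$$E(u\mathbf 1\{N=\nu\})=\sum_jb_jh(j)=\int\hat h\,\omega=\int_{|\xi|>1}\hat h\,(\omega-1).\tag{C.1}$$

Let $\beta=\tau/4$. For real $s$,
$$|h(s+i\beta)|=e^{2\beta^2/\tau}h\big(\sqrt{s^2+\beta^2}\big).$$
On the real line, $0\le h\le1$ and $\int h=\sqrt\tau\,\Gamma(\nu+1/2)/\nu!\le\sqrt{\pi\tau}$. Splitting the integral at $|s|=\beta$ and changing variables gives
$$\int h\big(\sqrt{s^2+\beta^2}\big)\,ds\le2\beta+\sqrt{2\pi\tau}\le C\beta.$$
Since $h$ is entire and decays rapidly in horizontal strips, we may move the contour defining $\hat h$ to $\mathrm{Im}\,s=\pm\beta$. Thus $|\hat h(\xi)|\le C\beta e^{\tau/8-\beta|\xi|}$. By (C.1),
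$$|E(u\mathbf 1\{N=\nu\})|\le Ce^{-\tau/8}\qquad\text{for all }\nu\ge1.$$

Set $\nu_0=e^{\tau/24}$. We have $|\bar u|\le C_1$ and $EN\le2$, and the first claim gives $\nu\bar u(\nu)^2\le C$. Consequently,
$$E(N\bar u(N)^2)\le\sum_{1\le\nu\le\nu_0}C_1\nu\,|E(u\mathbf 1\{N=\nu\})|+C\Pr(N>\nu_0)\le C\nu_0^2e^{-\tau/8}+\frac C{\nu_0}\le Ce^{-\tau/24}.\qquad∎$$

## D Proof of Proposition 4.1

Let $\tau=A\ln(1+M)$, where $A$ is a large constant, and let $(J,u,N)$ be as in Section 4.1. Throw $N$ balls uniformly into $n$ bins, and let $x_t$ indicate that bin $t$ is occupied. Given $J$, the $x_t$ are independent Bernoulli variables with mean
$$1-e^{-J^2/(n\tau)}\ge\frac1{2n\tau}.$$
The responses $y=x$ and $y=-x$ define distributions in $\mathcal P_1$ with $\theta^*=1$ and $\theta^*=-1$.

Let $\psi^+$ and $\psi^-$ be the corresponding values of $\psi$, computed with the same seed, and set $X:=(\psi^+-\psi^-)/2$. Then $X=0$ when $N=0$, and $X$ is independent of $J$ given $N$.

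Let $\epsilon=1/(2C_1)$, and suppose that $\bar\psi_M$ has expected excess risk at most $\epsilon^2/(4n\tau)$ for all these distributions. By (2.1), $|E(X\mid J)-1|\le\epsilon$ and $EX^2\le5M$. The first inequality and (4.1) give $E(uX)\ge1/2$. On the other hand, Lemma 4.1 gives
$$E(uX)=E\big(\bar u(N)X\mathbf 1\{N\ge1\}\big)\le\sqrt{5M\,E(N\bar u(N)^2)}\le C\sqrt M\,e^{-\tau/48}.$$
This is a contradiction when $A$ is large. ∎

## E Proof of Theorem 2.1

If $\ell\le n$, the upper bound follows by using the better of Propositions 3.1 and 3.2. If $\ell>n$, then $n\ell\le\ln^2(1+B)\le C\sqrt B$, and Proposition 3.2 suffices.

Theorem 4.1, with $d=\lceil C_0(\sqrt B+n\ell)\rceil$, gives $\mathcal R(n,M,B)\ge c/(\sqrt B+n\ell)$.

Finally, let $d=1$, $x=1$ and $y\sim N(\theta^*,1)$, with $\theta^*=\pm(Mn)^{-1/2}$. Both distributions belong to $\mathcal P_1$, and the Kullback–Leibler divergence between the two laws of the full sample is $2$. Le Cam's two-point bound gives $\mathcal R(n,M,B)\ge c/(Mn)$. ∎
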